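# Midcost Democracy Beyond Majority Rule: Sharp Limits for One-Round Voting Procedures

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a better voting procedure protect the majority at every level of voting costs? We study binary decisions in an electorate of size $N$, where a share $p$ of the voters always participates. A designer chooses any one-round procedure without transfers and with finitely many ballots, one of them blank. She knows neither the cost level nor which alternative is favored, and she is judged by the worst type-symmetric equilibrium.

In the Poisson model with a common cost, no anonymous procedure guarantees more than a coin toss to all majorities of at least $(1+p)/(1+3p)$. This threshold is sharp for large electorates. If voters face smooth uncertainty about support and about the size of the active electorate, then for every fixed cost distribution, every anonymous procedure incurs a non-vanishing welfare loss at some cost level of order $1/N$. Unequal votes help in this second model, but only slowly. Against all cost distributions, the smallest worst-case error probability is of order $1/\log N$, and randomly assigned power-law weights asymptotically minimize the worst-case welfare loss.

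## 1 Introduction

When voting is costly, those who turn out need not resemble the electorate. Gersbach, Schichl, and Tejada (2025), henceforth GST, show that under simple majority rule the danger lies at intermediate costs. In their model, some voters are partisans and always vote. At prohibitive costs only partisans vote, at negligible costs everybody does, and in both cases the majority wins. In between, the minority can turn out at a higher rate and reduce the election to a coin toss. GST recommend keeping costs away from this "midcost" range.

This advice can be hard to follow, since what matters is the cost relative to the stakes, and the stakes change from issue to issue. A constitution has more control over the procedure. It can, for instance,

- enrich the ballot with scores, additional questions, or forecasts of the result,
- change the count through quorums, supermajorities, handicaps, or lotteries,
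- treat voters differently by means of districts, weights, or randomly drawn panels.

In this paper, we ask whether any such reform protects the majority at all cost levels. We allow every one-round procedure without transfers that has finitely many ballots, including a blank one. Voters know the cost level and which alternative is favored, while the designer does not. Like GST, we consider type-symmetric equilibria and require a good outcome in all of them.

We obtain three results. First, coin tosses are not peculiar to majority rule. In the Poisson model of GST, with a common cost and a share $p$ of partisans, a large electorate can protect all majorities of size at least $a$ by an anonymous procedure if and only if $a>(1+p)/(1+3p)$. Otherwise, no anonymous procedure offers a better guarantee than ignoring the ballots and tossing a coin. For $p=0.2$, the threshold is 75 percent.

Second, we let voters be uncertain about the support for each alternative and about the size of the active electorate. For every fixed distribution of individual costs, every anonymous procedure then suffers a welfare loss that does not vanish with the number $N$ of citizens. The loss occurs at a cost level of order $1/N$. We compute it to leading order for races that are expected to be close, and find that simple majority is already optimal there.

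Third, in the same model, we drop anonymity and ask for a guarantee against all cost distributions. The error probability can now be driven to zero, but the best rate is $1/\log N$. We determine the smallest worst-case welfare loss, including its asymptotic constant. It is attained by drawing a ranking of the citizens and giving them weights roughly inversely proportional to rank.

The lower bounds share one method. The two camps behave like opponents in a zero-sum contest, as the two-party game in Section 5.2 of GST suggests. A larger camp is more expensive to mobilize. If the outcome is not to depend on this expense, an envelope argument in the spirit of Myerson (1981) forces both camps to spend almost nothing. Yet a procedure that responds to the majority must give voters influence, and at some cost level they pay for it. Equilibria of arbitrary procedures may jump as parameters change, so we use an envelope inequality that needs no continuous selection.

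The theory of costly voting builds on Palfrey and Rosenthal (1983), Ledyard (1984), and Börgers (2004). The higher turnout of the minority, known as the underdog effect, is studied by Goeree and Großer (2007), Taylor and Yildirim (2010), and Herrera et al. (2014). Evren (2012), Krishna and Morgan (2015), and Myatt (2015) analyze majority voting under aggregate uncertainty. Our calculation for simple majority is a version of theirs. What we add is a matching bound for all anonymous procedures.

On the design side, Bognar et al. (2015) and Grüner and Tröger (2019) derive optimal procedures for a designer who knows the distribution of types. Gersbach et al. (2021) use a subsidized first round, and Ghalme and Meir (2024) use small samples of boundedly rational voters. To our knowledge, no earlier work bounds what arbitrary procedures can guarantee across cost levels.

Section 2 presents the model and Section 3 the tools. Section 4 contains the three theorems, Section 5 treats variants, and Section 6 concludes. The longer proofs are collected in the appendix.

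## 2 Model

### 2.1 The Set-up

A society decides between $A$ and $B$. A supporter of either alternative gains one unit of utility if it wins. With probability $p\in(0,1)$ she is a partisan and always casts a ballot. Otherwise, voting costs her $ck$. Here $c>0$ is the *cost level*, and $k$ has a distribution $G$ on $(0,\infty)$ with finite mean. Preferences, partisanship, and $k$ are private information. The last two are independent across citizens and independent of preferences and of the state introduced below. We speak of a *common cost* if $k\equiv1$.

We consider two descriptions of the electorate.

**Known support.** This is the Poisson game (Myerson, 1998) that voters face in GST. The numbers of $A$- and $B$-supporters are independent Poisson variables with means $N\theta$ and $N(1-\theta)$. Voters know $\theta\in(0,1)$ and $c$. The designer knows neither.

**Uncertain support.** There are $N$ citizens and an unobserved state $(\theta,\rho)$. Given the state, each citizen independently supports $A$ with probability $x=\rho\theta$, supports $B$ with probability $y=\rho(1-\theta)$, and is otherwise inactive and does not vote. The variables $\theta$ and $\rho$ are independent. The density $q$ of $\rho$ is continuously differentiable and has compact support in $(0,1)$.

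Fix a strictly positive, continuously differentiable density $h$ on $[0,1]$ with mean $\frac12+\kappa$, where $\kappa>0$. The density of $\theta$ is

$$h_s(\theta)=\tfrac{1+s}{2}\,h(\theta)+\tfrac{1-s}{2}\,h(1-\theta).$$

Voters know $s$, $c$, and $G$. The designer knows $N$, $p$, $h$, and $q$. She does not know $c$, and about $s$ she knows only that $|s|\le\sigma$, for a given $\sigma\in(0,1]$. Denoting means by bars, we have $\bar x=\bar\rho(\frac12+\kappa s)$ and $\bar y=\bar\rho(\frac12-\kappa s)$. We set

$$H:=h(\tfrac12)=h_s(\tfrac12),\qquad \ell:=\log\frac{1+2\kappa\sigma}{1-2\kappa\sigma}=\frac{\bar\rho\kappa}{2}\int_{-\sigma}^{\sigma}\Big(\frac1{\bar x}+\frac1{\bar y}\Big)ds. \tag{1}$$

Thus $\ell$ measures the largest expected lead of the favorite.

### 2.2 Procedures and Equilibrium Conditions

A procedure offers a finite set $M$ of ballots. One of them is blank and counts as an abstention. All citizens act simultaneously, and partisans choose among the ballots as strategically as everybody else.

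**Definition 1.** In an *anonymous procedure*, the probability that $A$ wins is an arbitrary function of the numbers of non-blank ballots of each kind.

Under uncertain support, a *general procedure* also has a finite set of roles. An arbitrary lottery determines how many citizens hold each role. The roles are dealt out uniformly at random, independently of types and of the state, and each citizen learns her own role before voting. The probability that $A$ wins is an arbitrary function of the numbers of holders and of the non-blank ballot counts within each role.

With $N$ roles of one holder each, this covers all rules that depend on the voters' names. Roles can also carry public or private signals. Let $\nu_i>0$ be the expected number of holders of role $i$, so that $\sum_i\nu_i=N$. An anonymous procedure has a single role, whose index we omit.

An *equilibrium* is a Bayesian Nash equilibrium in which citizens with the same role and preference use the same strategy. Let $\mu_{iJ}(m)$ be the probability that a supporter of $J\in\{A,B\}$ with role $i$ casts ballot $m$. Her turnout is $t_{iJ}=\sum_m\mu_{iJ}(m)\in[p,1]$. Let $g_{iJ}(m)$ be her expected gain from casting $m$ rather than abstaining, before costs, and let $g_{iJ}=\max_m g_{iJ}(m)\in[0,1]$.

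Let $Q$ be the quantile function of $p\delta_0+(1-p)G$ and put $C(t)=\int_0^tQ$. The function $C$ is continuous and convex, zero on $[0,p]$, and positive beyond $p$. A non-partisan votes if $ck<g_{iJ}$ and abstains if $ck>g_{iJ}$. Hence $\mu$ describes an equilibrium if and only if, for all $i$ and $J$,

$$\mu_{iJ}\text{ uses only best ballots}\quad\text{and}\quad t_{iJ}\in\arg\max_{t\in[p,1]}\{t\,g_{iJ}-c\,C(t)\}. \tag{2}$$

Equilibria exist by Kakutani's theorem.

### 2.3 The Designer's Objective

Under known support, the designer wants $A$ to win if $\theta>\frac12$ and $B$ to win if $\theta<\frac12$.

Under uncertain support, let $W$ be the probability that $A$ wins given the state, and let $W^*=\mathbf 1\{\theta>\frac12\}$. The *error probability* is $\mathbb E|W-W^*|$. A wrong decision lowers the average utility of active citizens by $|2\theta-1|$. We therefore define the *loss* as

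$$\mathbb E\big[\,|2\theta-1|\;|W-W^*|\,\big].$$

It never exceeds the error probability. For a procedure $f$, let $L_N(f,G,\sigma)$ be the supremum of the loss over $|s|\le\sigma$, $c>0$, and all equilibria.

## 3 Mathematical Tools and Simplifications

### 3.1 Mathematical Tools

Let $X$ and $Y$ be non-empty, compact, convex subsets of Euclidean spaces.

**Definition 2.** A point $\zeta=(\xi,\eta)\in X\times Y$ is *stationary* for a smooth function $\Psi$ if $\nabla_\xi\Psi(\zeta)\cdot(\xi'-\xi)\le0$ for all $\xi'\in X$ and $\nabla_\eta\Psi(\zeta)\cdot(\eta'-\eta)\ge0$ for all $\eta'\in Y$.

These are the first-order conditions of a zero-sum game. We assume neither concavity nor convexity of $\Psi$.

**Lemma 1.** *Let $\Psi(\lambda,\zeta)$ be smooth, and let $\lambda:[0,1]\to\mathbb R^d$ be a continuous, piecewise linear path of parameters. Write $\Psi_t=\Psi(\lambda(t),\cdot)$, let $\dot\Psi_t$ be its derivative in $t$, and let $Z_t$ be its set of stationary points. Then*

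$$\min_{Z_1}\Psi_1-\max_{Z_0}\Psi_0\;\le\;\int_0^1\max_{Z_t}\dot\Psi_t\,dt .$$

*If the path is closed, the integral is non-negative.*

The underlying principle is familiar from minimax critical values in symplectic geometry (Chaperon, 1991; Viterbo, 1992). We give a direct proof from Brouwer's theorem.

We also use the logistic function $\psi(u)=1/(1+e^{-u})$. Since $(\log\psi')'=1-2\psi$, it satisfies

$$e^{-|v|}\,\psi'(u)\le\psi'(u+v)\le e^{|v|}\,\psi'(u). \tag{3}$$

### 3.2 Simplifying the Equilibrium Conditions

This subsection concerns uncertain support. Given the state, a holder of role $i$ casts ballot $m$ with probability $x\mu_{iA}(m)+y\mu_{iB}(m)$, and $W$ is a polynomial in these numbers. Its derivative with respect to one of them is $\nu_i$ times the expected effect of that ballot on the winning probability of $A$. By Bayes' rule, $A$-supporters weight states by $x/\bar x$ and $B$-supporters by $y/\bar y$. Therefore,

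$$\frac{\partial\,\mathbb EW}{\partial\mu_{iA}(m)}=\nu_i\,\bar x\,g_{iA}(m),\qquad \frac{\partial\,\mathbb EW}{\partial\mu_{iB}(m)}=-\nu_i\,\bar y\,g_{iB}(m). \tag{4}$$

Define the *influence* of each camp, the *effort*, and the *bias* by

$$I_A=\bar x\sum_i\nu_it_{iA}g_{iA},\qquad I_B=\bar y\sum_i\nu_it_{iB}g_{iB},$$

$$T=\sum_i\nu_i\big(C(t_{iA})+C(t_{iB})\big),\qquad \Delta=\mathbb E[W-W^*].$$

We write $\partial_s\Delta$ for the derivative at fixed strategies.

**Lemma 2.** *There are a constant $K$ and a function $\omega$ with $\omega(L)\to0$ as $L\to0$, both depending only on $h$ and $q$, such that in every equilibrium with loss at most $L$,*

$$|I_J-H/4|\le\omega(L),\qquad|\Delta|\le\sqrt{HL}+KL,\qquad|\partial_s\Delta|\le KL .$$

So every accurate procedure gives each camp an influence of about $H/4$. The next result shows that it must nevertheless induce almost no spending. Let $\underline T(s,r)$ and $\overline T(s,r)$ be the smallest and largest equilibrium effort at cost level $c=1/r$, and set $\overline T(s,0)=0$.

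**Proposition 1.** *Fix a general procedure, $G$, and $0\le r_0<r_1$. Suppose that every equilibrium with $|s|\le\sigma$ and $1/c\in[r_0,r_1]$ has loss at most $L$ and $|\Delta|\le\varepsilon$. Then*

$$\bar\rho\kappa\int_{-\sigma}^{\sigma}\big(\underline T(s,r_1)-\overline T(s,r_0)\big)\,ds\;\le\;2(r_1-r_0)\,\varepsilon+4Kr_1L. \tag{5}$$

By Lemma 2, one can always take $\varepsilon=\sqrt{HL}+KL$.

## 4 Equilibrium Analysis

### 4.1 Coin Tosses under Every Anonymous Procedure

GST show that simple majority has a coin-toss equilibrium at some cost whenever the majority's share is below $1/(1+p)$. Our first result determines how far this threshold can be lowered.

**Theorem 1.** *Assume known support and a common cost, and let*

$$a^*=\frac{1+p}{1+3p}.$$

1. *For every $N$, every anonymous procedure, and every $\varepsilon>0$, there are a share $\theta$ with $\max\{\theta,1-\theta\}\ge a^*$, a cost $c>0$, and an equilibrium in which the majority's alternative wins with probability less than $\frac12+\varepsilon$.*
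2. *For every $a\in(a^*,1)$, there are anonymous procedures under which the majority's alternative wins with probability tending to one as $N\to\infty$. The convergence is uniform over $\max\{\theta,1-\theta\}\ge a$, $c>0$, and all equilibria.*

We have $\frac12<a^*<1/(1+p)$, so a limited improvement on simple majority is possible. The procedure in part 2 gives $B$ a head start and slightly discounts each $B$-vote. Richer ballots cannot lower the threshold further.

### 4.2 Uncertain Support and Heterogeneous Costs

GST expect their insight to extend to heterogeneous costs. Under uncertain support it does, and it applies to all anonymous procedures. For $z>0$, let $\tau(z)$ be the unique maximizer of $z\log t-C(t)$ on $[p,1]$. The responsiveness of turnout is measured by

$$\beta:=\sup_{0<z_0<z_1}\frac{\log\tau(z_1)-\log\tau(z_0)}{\log z_1-\log z_0}.$$

Lemma 3 in the appendix shows that $0<\beta\le1$ for every $G$. With a common cost, $\tau(z)=z$ on $[p,1]$, so $\beta=1$.

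**Theorem 2.** *Assume uncertain support and fix $G$.*

1. *For every $\sigma\in(0,1]$, there are $\varepsilon>0$ and $0<\underline c<\overline c$ with the following property. For every $N$, every anonymous procedure has an equilibrium with loss at least $\varepsilon$, for some $|s|\le\sigma$ and some $c\in[\underline c/N,\overline c/N]$.*
2. *As $\sigma\to0$, both*
$$\inf_N\ \inf_{f\text{ anonymous}}L_N(f,G,\sigma)\qquad\text{and}\qquad\limsup_{N\to\infty}L_N(\text{simple majority},G,\sigma)$$
*are equal to $(1+o(1))\,\frac{H}{16}\,(\beta\ell)^2$.*
3. *Under simple majority, the loss tends to zero along every sequence of equilibria with $N\to\infty$ and either $Nc\to0$ or $Nc\to\infty$.*

Parts 1 and 3 show that the problem is again one of intermediate costs. Part 2 says that, in large races expected to be close, no anonymous reform reduces it to leading order, even if the designer knows $G$.

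### 4.3 Unequal Votes

With equal votes, all citizens enter the midcost range together. Unequal weights can ensure that, at any cost level, those in this range hold only a small part of the total weight.

**Definition 3.** For $N\ge3$, let

$$n=\log N,\qquad\gamma=\frac{\log(1/p)}{\log(1+N/n)},\qquad\delta=\gamma n^{-1/4},\qquad\Omega_i=p\Big(1+\frac in\Big)^{\gamma}.$$

Under *rank voting*, the ranks $1,\dots,N$ are assigned at random and announced before the vote. Each citizen may vote for $A$, for $B$, or blank. The vote of rank $i$ has weight $w_i=(\Omega_i-\Omega_{i-1})/(1-p)$. If $S$ is the weight of the $A$-votes minus that of the $B$-votes, then $A$ wins with probability $\psi(S/\delta)$.

The weights sum to one, and the final lottery matters only near a tie. The procedure depends on $N$ and $p$ alone.

**Theorem 3.** *Assume uncertain support and fix $\sigma\in(0,1]$. As $N\to\infty$,*

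$$\inf_f\ \sup_G\ L_N(f,G,\sigma)=(1+o(1))\,\frac H{16}\left(\frac{\ell\,\log(1/p)}{\log N}\right)^2,$$

*where $f$ ranges over all general procedures. The smallest worst-case error probability is of exact order $1/\log N$. Rank voting attains the asymptotic loss and the order of the error probability.*

For each $N$, the lower bound uses a single cost distribution. It therefore holds even if the designer is told $G$.

### 4.4 Summary

| Support | Procedures | Costs, at any level | Best guarantee |
|---|---|---|---|
| Known | Anonymous | Common | Majorities of at least $a$ can be protected in the limit if and only if $a>\frac{1+p}{1+3p}$ |
| Uncertain | Anonymous | Fixed $G$ | Non-vanishing loss, $\sim\frac H{16}(\beta\ell)^2$ as $\sigma\to0$ |
| Uncertain | General | Every $G$ | Loss $\sim\frac H{16}(\gamma\ell)^2$ as $N\to\infty$ |

The last two rows have the same form. As costs fall, weighted turnout must rise from $p$ to $1$. Unequal weights can spread this rise over cost levels that differ by a factor of about $N$. This replaces $\beta$ by $\gamma\sim\log(1/p)/\log N$, and Theorem 3 shows that no other one-round device does better.

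## 5 Variants of the Model

### 5.1 No Partisans

Lemma 2 and Proposition 1 do not use $p>0$. In the textbook case of uniformly distributed costs and no partisans, even unequal votes fail, and they do so at cost levels that do not shrink with $N$.

**Corollary 1.** *Assume uncertain support, $p=0$, and $G$ uniform on $(0,1)$. For every $\sigma\in(0,1]$ there is $\varepsilon>0$ such that, for every $N$, every general procedure has an equilibrium with loss at least $\varepsilon$, for some $|s|\le\sigma$ and $c\in[1,2]$.*

*Proof.* Here $C(t)=t^2/2$. For $r=1/c\le1$, condition (2) gives $t_{iJ}=rg_{iJ}$, so $T=\frac r2(I_A/\bar x+I_B/\bar y)$. Take $r_0=\frac12$ and $r_1=1$ in (5). If the bound $L$ on the loss could tend to zero, the left-hand side would tend to $H\ell/8>0$ by Lemma 2 and (1), while the right-hand side would tend to zero. ∎

### 5.2 Dominated Ballots and Voting Costs in Welfare

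The lower bounds do not rely on ballots that are weakly dominated by other ballots. The proofs are unchanged if each camp is confined to its undominated ballots, since these always include a best one.

Voting costs can also be added to the loss. By (2), we have $cC(t_{iJ})\le t_{iJ}g_{iJ}$, so total expected costs are at most $I_A+I_B$. By equation (7) below, this sum is bounded independently of $N$ and of the procedure. Costs per citizen are thus $O(1/N)$, which is negligible relative to the losses in Theorems 2 and 3 as $N\to\infty$.

## 6 Conclusion

We have determined how far one-round procedures can go in solving the midcost problem. Anonymous procedures cannot remove it in either of our models. Under uncertain support and with partisans, unequal weights remove it in the limit, but only at a logarithmic rate and with very unequal votes ex post.

Our bounds concern the worst equilibrium, and they assume costs that are independent of preferences. We leave open what several rounds or transfers can guarantee, and which rate unequal votes can achieve when the cost is known to be common.

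## 7 Appendix

### 7.1 Proofs of the Main Results

#### Proof of Lemma 1

Let $P_X$ and $P_Y$ be the nearest-point projections. Choose $\delta>0$ such that $1/\delta$ is a Lipschitz constant of every $\nabla\Psi_t$ on $X\times Y$. A point is stationary if and only if $\xi=P_X(\xi+\delta\nabla_\xi\Psi_t)$ and $\eta=P_Y(\eta-\delta\nabla_\eta\Psi_t)$. Hence $Z_t$ is non-empty by Brouwer's theorem and has a closed graph. The integrand is therefore bounded, and upper semicontinuous on each linear piece.

Extend the path to $[-1,2]$ by keeping it constant outside $[0,1]$. For an integer $n\ge1$, let $t_j=-1+j/n$, and fix $\eta_0\in Y$ and $\xi_{3n}\in X$ arbitrarily. By Brouwer's theorem, the following system, with $j=1,\dots,3n$, has a solution:

$$\begin{aligned}\xi_{j-1}&=P_X\big(\xi_j+\delta\nabla_\xi\Psi_{t_j}(\xi_j,\eta_{j-1})\big),\\ \eta_j&=P_Y\big(\eta_{j-1}-\delta\nabla_\eta\Psi_{t_j}(\xi_j,\eta_{j-1})\big).\end{aligned} \tag{6}$$

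In words, the minimizer adjusts forward in time and the maximizer backward. The projection inequality and the Lipschitz bound give

$$\Psi_{t_j}(\xi_{j-1},\eta_{j-1})-\frac{|\xi_j-\xi_{j-1}|^2}{2\delta}\;\ge\;\Psi_{t_j}(\xi_j,\eta_{j-1})\;\ge\;\Psi_{t_j}(\xi_j,\eta_j)+\frac{|\eta_j-\eta_{j-1}|^2}{2\delta}.$$

Write $\zeta_j=(\xi_j,\eta_j)$. For $t\in[t_{j-1},t_j)$, set $\zeta^n(t)=\zeta_{j-1}$ and $d^n(t)=|\zeta_j-\zeta_{j-1}|$, and set $\zeta^n(2)=\zeta_{3n}$. The function $t\mapsto\Psi_t(\zeta^n(t))$ and its derivative between grid points are bounded uniformly in $n$. At $t_j$, it falls by at least $|\zeta_j-\zeta_{j-1}|^2/(2\delta)$. Thus $\sum_j|\zeta_j-\zeta_{j-1}|^2=O(1)$, and $\int(d^n)^2=O(1/n)$.

Along a subsequence, $d^n(t)\to0$ for almost every $t$. For such $t$, (6) shows that every accumulation point of $\zeta^n(t)$ lies in $Z_t$. Pick two such times $t'<0$ and $t''>1$. Since all jumps are downward,

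$$\Psi_1(\zeta^n(t''))-\Psi_0(\zeta^n(t'))\le\int_0^1\dot\Psi_t(\zeta^n(t))\,dt .$$

The reverse Fatou lemma yields the first claim. Running through a closed path repeatedly multiplies the integral by any positive integer and leaves the left-hand side of the claim unchanged. So the integral cannot be negative. ∎

#### Proof of Lemma 2

By (2) and (4), $I_A=\mathbb E[x\,\partial_xW]$ and $I_B=-\mathbb E[y\,\partial_yW]$. This is a version of the Margulis–Russo formula. We have

$$x\partial_x=\theta(1-\theta)\partial_\theta+\theta\rho\,\partial_\rho,\qquad -y\partial_y=\theta(1-\theta)\partial_\theta-(1-\theta)\rho\,\partial_\rho .$$

Integration by parts produces no boundary terms and gives

$$\begin{aligned}I_A&=-\iint W\,\big[(\theta(1-\theta)h_s)'\,q+\theta h_s\,(\rho q)'\big]\,d\theta\,d\rho,\\ I_B&=-\iint W\,\big[(\theta(1-\theta)h_s)'\,q-(1-\theta)h_s\,(\rho q)'\big]\,d\theta\,d\rho .\end{aligned} \tag{7}$$

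If $W$ is replaced by $\mathbf 1\{\theta>\theta^*\}$, both right-hand sides equal $\theta^*(1-\theta^*)h_s(\theta^*)$. For $W^*$, this is $H/4$.

The brackets in (7) are bounded uniformly in $s$. They vanish where $q=0$, since $q'=0$ there. On the set where $|2\theta-1|\,q(\rho)\ge\sqrt L$, the Lebesgue integral of $|W-W^*|$ is at most $\sqrt L/\min h$. The rest of $\{q>0\}$ has an area that tends to zero with $L$. This proves the first bound.

For the second, let $\varepsilon>0$ and $u=\frac12-\theta$. For $u>0$, we have $W\le Wu/\varepsilon+(1-u/\varepsilon)_+$. Hence

$$\Delta\le\mathbb E\big[W\mathbf 1\{u>0\}\big]\le\frac L{2\varepsilon}+\frac\varepsilon2\big(H+\varepsilon\|h'\|_\infty\big).$$

Take $\varepsilon=\sqrt{L/H}$, and argue symmetrically for $-\Delta$.

The third bound follows from $|\partial_sh_s(\theta)|\le\frac12\|h'\|_\infty|2\theta-1|$ and $h_s\ge\min h$. ∎

#### Proof of Proposition 1

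Write $|\mu|=\sum_m\mu(m)$. Let $X=Y$ be the product, over roles, of copies of the compact convex set

$$\Sigma=\{(\mu,e)\in\mathbb R_+^M\times\mathbb R:\ p\le|\mu|\le1,\ C(|\mu|)\le e\le C(1)\}.$$

Camp $A$ chooses in $X$ and camp $B$ in $Y$. With parameters $(s,r)$, consider the polynomial

$$\Psi=r\Delta-\bar x\sum_i\nu_ie_{iA}+\bar y\sum_i\nu_ie_{iB}.$$

By (4), a point is stationary if and only if each $(\mu_{iJ},e_{iJ})$ maximizes $r\sum_m\mu(m)g_{iJ}(m)-e$ over $\Sigma$, with the gains held fixed. For $r>0$, this means that $e_{iJ}=C(t_{iJ})$ and that (2) holds with $c=1/r$. For $r=0$, it means that all $e_{iJ}$ are zero. At stationary points, therefore,

$$\partial_r\Psi=\Delta,\qquad\partial_s\Psi=r\,\partial_s\Delta-\bar\rho\kappa\,T .$$

Apply Lemma 1 to the closed path

$$(-\sigma,r_1)\to(\sigma,r_1)\to(\sigma,r_0)\to(-\sigma,r_0)\to(-\sigma,r_1).$$

The second and fourth legs each contribute at most $(r_1-r_0)\varepsilon$. By Lemma 2, the first and third contribute at most

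$$\int_{-\sigma}^\sigma\big(r_1KL-\bar\rho\kappa\,\underline T(s,r_1)\big)ds\quad\text{and}\quad\int_{-\sigma}^\sigma\big(r_0KL+\bar\rho\kappa\,\overline T(s,r_0)\big)ds .$$

The total is non-negative, and $2\sigma(r_0+r_1)\le4r_1$. This gives (5). ∎

#### Proof of Theorem 1

**Part 1.** Put $a=a^*$ and $b=1-a$, so that $b-pa=p(a-b)>0$. Suppose that the majority wins with probability at least $\frac12+\varepsilon$ in every equilibrium with $\theta\le b$ or $\theta\ge a$.

Let $F(\lambda)$ be the winning probability of $A$ when the ballot counts are independent Poisson variables with means $\lambda\in\mathbb R_+^M$. The function $F$ extends to an entire function. By environmental equivalence, $g_A(m)=\partial_mF=-g_B(m)$.

*Step 1: an auxiliary game.* Take $u,v>0$ with $p\le u+v\le1$, and think of $Nu$ and $Nv$ as the expected numbers of voters from the two camps. The turnout rates $u/\theta$ and $v/(1-\theta)$ lie in $[p,1]$ exactly if $\theta\in[\theta^-,\theta^+]$, where

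$$\theta^-=\max\{u,\,1-v/p\}\;\le\;\theta^+=\min\{u/p,\,1-v\}.$$

Fix $c_0\in(0,1)$ with $Nc_0\le\varepsilon/2$. Camp $J$ chooses a lottery $\alpha_J$ over ballots and a number $e_J\in[0,1]$. Set

$$u'=e_Au+(1-e_A)\,p\theta^+,\qquad v'=e_Bv+(1-e_B)\,p(1-\theta^-),$$

$$W=F(Nu'\alpha_A+Nv'\alpha_B),\qquad\Psi=W-Nc_0(u'-v').$$

Note that $0<p\theta^+\le u$, that $0<p(1-\theta^-)\le v$, and that $|\Psi-W|\le\varepsilon/2$. Camp $A$ maximizes $\Psi$ and camp $B$ minimizes it. At a stationary point, both use only best ballots. Moreover, $u'$ takes its largest value if $g_A>c_0$ and its smallest value if $g_A<c_0$, and likewise for $v'$ and $g_B$. We claim:

- (a) A stationary point with $g_A\ge g_B$ and $g_A>c_0$ is an equilibrium for $\theta^-$ and some $c>0$.
- (b) A stationary point with $g_B\ge g_A$ and $g_B>c_0$ is an equilibrium for $\theta^+$ and some $c>0$.

In case (a), we have $u'=u$, and both $t_A=u/\theta^-$ and $t_B=v'/(1-\theta^-)$ lie in $[p,1]$. If $\theta^-=1-v/p$, then $t_B=p$, and (2) holds with $c=g_A$. If $\theta^-=u$, then $t_A=1$, and we take $c=\max\{g_B,c_0\}\le g_A$. Then either $g_B=c$, or $g_B<c_0=c$ and $t_B=p$, so (2) holds again. Case (b) is symmetric.

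*Step 2: a path.* Move $(u,v)$ along the three segments

$$(pb,pa)\to(pa,b)\to(b,pa)\to(pa,pb).$$

The parameter $(u,v,\theta^-,\theta^+)$ is then piecewise linear. The first segment has direction $(1,1)$ and the third has direction $(-1,-1)$. On the first two segments $\theta^-\le b$, and on the last two $\theta^+\ge a$.

At the start, $\theta^-=\theta^+=b$. Every stationary point is then an equilibrium for $\theta=b$ and $c=1$ in which only partisans vote. Hence $\Psi\le\frac12-\frac\varepsilon2$ there. Likewise, $\Psi\ge\frac12+\frac\varepsilon2$ at every stationary point at the end.

At stationary points, $\dot\Psi=N(g_A-c_0)\dot u'-N(g_B-c_0)\dot v'$, with $e_A$ and $e_B$ held fixed. If $g_A>c_0$, then $e_A=1$ or $u=p\theta^+$, so $\dot u'=\dot u$ except at finitely many times. If $g_A\le c_0$, then $|g_A-c_0|\le c_0$. The same applies to $B$. Thus, for almost all times,

$$\dot\Psi=N\big[(g_A-c_0)_+\,\dot u-(g_B-c_0)_+\,\dot v\big]+O(Nc_0).$$

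Suppose that the bracket is positive. Then (a) applies on the first segment, (b) on the third, and one of the two on the second. In each case our assumption gives $|W-\frac12|\ge\varepsilon$, and so $|\Psi-\frac12|\ge\varepsilon/2$.

*Step 3: the contradiction.* Let $\phi$ be smooth and non-decreasing, equal to $0$ up to $\frac12-\frac\varepsilon2$, and equal to $1$ from $\frac12+\frac\varepsilon2$ on. The function $\phi(\Psi)+c_0\Psi$ has the same stationary points as $\Psi$. By Step 2, $\phi'(\Psi)=0$ whenever the bracket is positive. Also $|\dot\Psi|=O(N)$. So at stationary points,

$$(\phi'(\Psi)+c_0)\,\dot\Psi\le K'Nc_0$$

for almost all times, where $K'$ depends only on $p$ and $\varepsilon$. Lemma 1 yields $1\le K'Nc_0$, which is false for small $c_0$.

**Part 2.** Since $a>a^*$, we can choose $\varepsilon\in(0,1)$ and $d>0$ with

$$1-a-pa+\varepsilon<d<p(2a-1).$$

Given $n_A$ votes for $A$ and $n_B$ votes for $B$, let $A$ win with probability $\psi(Z)$, where

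$$Z=\frac{n_A-(1-\varepsilon)n_B-dN}{\sqrt N}.$$

Voting sincerely is the unique best ballot. By (3), $g_A/g_B\ge e^{-2/\sqrt N}/(1-\varepsilon)$ at every strategy profile, which exceeds one for large $N$. Thus $t_B>p$ implies $c\le g_B<g_A$ and $t_A=1$. In particular, $t_A\ge t_B$ in every equilibrium.

The mean of $Z/\sqrt N$ is $\theta t_A-(1-\varepsilon)(1-\theta)t_B-d$. For $\theta\ge a$, it is at least $p(2a-1)-d>0$. For $\theta\le1-a$, it is at most $1-a-pa+\varepsilon-d<0$. Since $\operatorname{Var}Z\le1$, Chebyshev's inequality completes the proof. ∎

#### Proof of Theorem 2

*Lower bounds.* Let $\Gamma=C\circ\tau$, and fix $0<\beta'<\beta$. By Lemma 3, there are $0<z_0<z_1$ with

$$\Gamma(z_1)-\Gamma(z_0)>\beta'(z_1-z_0). \tag{8}$$

Set $r_j=2N\bar\rho z_j/H$ and $L=H(\beta'\kappa\sigma)^2$. Suppose that some anonymous procedure has loss at most $L$ in all equilibria with $|s|\le\sigma$ and $1/c\in[r_0,r_1]$. In what follows, $o(1)$ refers to $\sigma\to0$ and is uniform in $N$, the procedure, $s$, and the equilibrium.

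By Lemma 2, at $c=1/r_j$,

$$\frac{t_Ag_A}{c}=\frac{r_jI_A}{N\bar x}=z_j\,\frac{4I_A/H}{1+2\kappa s}=z_j+o(1),$$

and the same holds for $B$. By Lemma 3, $T=2N(\Gamma(z_j)+o(1))$. Inequality (5), with $\varepsilon=\sqrt{HL}+KL$, becomes

$$4N\bar\rho\kappa\sigma\big(\Gamma(z_1)-\Gamma(z_0)+o(1)\big)\le4N\bar\rho\kappa\sigma\,\beta'(z_1-z_0)+O(N\sigma^2).$$

This contradicts (8) once $\sigma$ is below a threshold that depends neither on $N$ nor on the procedure.

Part 1 follows for small $\sigma$, and hence for all $\sigma$, because enlarging $\sigma$ only adds priors. Since $\beta'<\beta$ was arbitrary and $\kappa\sigma\sim\ell/4$, we also obtain the lower bound in part 2.

*Simple majority.* Voting sincerely is the unique best ballot, since with positive probability nobody else is active. Take any sequence of equilibria with $N\to\infty$, and pass to a subsequence along which $s$, $t_A$, and $t_B$ converge. Let $\theta^*\in(0,1)$ be the limit of $t_B/(t_A+t_B)$. By the law of large numbers, $W\to\mathbf 1\{\theta>\theta^*\}$ almost everywhere. By (7) and dominated convergence, $I_A$ and $I_B$ have the same positive limit. By Lemma 3,

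$$t_A=\tau\Big(\frac{I_A}{Nc\,\bar x}\Big),\qquad t_B=\tau\Big(\frac{I_B}{Nc\,\bar y}\Big).$$

Since $|\log(\bar x/\bar y)|\le\ell$, we have $|\log(t_B/t_A)|\le\beta\ell$ in the limit. Hence $|\theta^*-\frac12|\le\beta\ell/4$. The loss converges to that of the rule $\mathbf 1\{\theta>\theta^*\}$, which is at most

$$\big(H+\|h'\|_\infty|\theta^*-\tfrac12|\big)\,(\theta^*-\tfrac12)^2. \tag{9}$$

This gives the upper bound in part 2. If $Nc\to0$, both turnout rates tend to $1$. If $Nc\to\infty$, both tend to $p$. In either case $\theta^*=\frac12$, which proves part 3. ∎

#### Proof of Theorem 3

**Lower bound.** Let $\gamma_0=\log(1/p)/\log(N\log N)$, which is below one for large $N$. Choose $G$ such that $Q(t)=t^{1/\gamma_0-1}$ for $t\in(p,1]$. Then

$$C(t)=\gamma_0\Big(t^{1/\gamma_0}-\frac1{N\log N}\Big)\qquad\text{for }t\in[p,1].$$

Every equilibrium at $c=1$ satisfies $g_{iJ}\le t_{iJ}^{1/\gamma_0-1}$. This follows from (2) if $t_{iJ}<1$, and from $g_{iJ}\le1$ otherwise. Consequently,

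$$T\ge\gamma_0\Big(\frac{I_A}{\bar x}+\frac{I_B}{\bar y}-\frac2{\log N}\Big).$$

Let $L=L_N(f,G,\sigma)$, and let $\varepsilon$ bound $|\Delta|$ in all equilibria. If $L\to0$, then Lemma 2, (1), and (5) with $r_0=0$ and $r_1=1$ give

$$(1-o(1))\,\gamma_0H\ell/2\le2\varepsilon+4KL. \tag{10}$$

To bound the loss, we may assume that $L\le H\ell^2\gamma_0^2$. Taking $\varepsilon=\sqrt{HL}+KL$ in (10) yields $L\ge(1-o(1))H\ell^2\gamma_0^2/16$.

To bound the error probability, let $\varepsilon$ be its worst-case value, which bounds both $|\Delta|$ and $L$. Then either $\varepsilon\ge\gamma_0$, or (10) applies and shows that $\varepsilon$ is at least a constant times $\gamma_0$. Since $\gamma_0\sim\log(1/p)/\log N$, both lower bounds follow.

**Upper bound.** Consider rank voting with $N$ large. All estimates below are uniform in $s$, $G$, $c$, and the equilibrium. By the mean value theorem, there are $\xi_i\in(i-1,i)$ with

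$$w_i=\frac{p\gamma}{(1-p)n^\gamma}\,(n+\xi_i)^{\gamma-1}\le\frac{\gamma}{(1-p)(n+i-1)}. \tag{11}$$

So the weights decrease in $i$, $w_1=o(\delta)$, and $\sum_iw_i^2=O(\gamma^2/n)=o(\delta^2)$.

Voting sincerely is the unique best ballot. Let $t_J=\sum_iw_it_{iJ}\in[p,1]$ and $\theta^*=t_B/(t_A+t_B)\in[\frac p2,1-\frac p2]$. Given the state, $S$ has variance $o(\delta^2)$ and mean

$$\bar S=xt_A-yt_B=\rho\,(t_A+t_B)(\theta-\theta^*).$$

*Step 1: gains are proportional to weights.* Put $\chi=\psi'(S/\delta)/\delta$, $\lambda_A=\mathbb E[x\chi]/\bar x$, and $\lambda_B=\mathbb E[y\chi]/\bar y$. If $S_{-i}$ is the margin without rank $i$, then

$$g_{iA}=\frac1{\bar x}\,\mathbb E\Big[x\int_0^{w_i}\psi'\Big(\frac{S_{-i}+u}\delta\Big)\frac{du}\delta\Big],$$

and similarly for $B$. Since $|S_{-i}+u-S|\le2w_1$, inequality (3) gives

$$e^{-\varepsilon}w_i\lambda_J<g_{iJ}<e^{\varepsilon}w_i\lambda_J,\qquad\text{where }\varepsilon:=3w_1/\delta\to0. \tag{12}$$

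*Step 2: comparing the camps.* We first show that $\mathbb E[\bar S\chi]\to0$. Since $\chi\le1/\delta$, the variance bound gives $\mathbb E[|S-\bar S|\chi]\to0$. The variable $\bar S$ has a uniformly bounded density, so $|S|/\delta\to\infty$ in probability. As $|u|\psi'(u)$ is bounded and vanishes at infinity, $\mathbb E[|S|\chi]\to0$ as well.

Next, if $|\theta-\theta^*|\le\delta/2$, then $|\bar S|\le\delta$, and so $|S|\le2\delta$ with conditional probability $1-o(1)$. Hence $\mathbb E\chi\ge(1-o(1))\,\psi'(2)\min h$.

Thus the difference of $t_A\mathbb E[x\chi]$ and $t_B\mathbb E[y\chi]$ tends to zero, while their sum is at least $p\,\mathbb E[\rho\chi]$ and stays away from zero. Their ratio tends to one, which means that

$$\log\frac{\lambda_B}{\lambda_A}=\log\frac{\bar x}{\bar y}-\log\frac{t_B}{t_A}+o(1). \tag{13}$$

*Step 3: weighted turnout responds slowly.* Let

$$\Phi(\lambda)=p+(1-p)\sum_iw_i\mathbf 1\{w_i\lambda\ge1\}.$$

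By (2) and (12), with expectations taken over $k\sim G$,

$$\mathbb E\,\Phi\Big(\frac{e^{-\varepsilon}\lambda_J}{ck}\Big)\le t_J\le\mathbb E\,\Phi\Big(\frac{e^{\varepsilon}\lambda_J}{ck}\Big). \tag{14}$$

For $R\ge1$, we have $\Phi(\lambda)=\Omega_j$ and $\Phi(R\lambda)=\Omega_{j'}$ for some $0\le j\le j'\le N$. If $j<j'$, then $w_{j+1}\lambda<1\le w_{j'}R\lambda$, so (11) gives

$$\Big(\frac{n+j'-1}{n+j+1}\Big)^{1-\gamma}\le\frac{w_{j+1}}{w_{j'}}<R .$$

In all cases, $(n+j')/(n+j)\le(1+1/n)^2R^{1/(1-\gamma)}$, and therefore

$$\log\frac{\Phi(R\lambda)}{\Phi(\lambda)}\le\frac{\gamma}{1-\gamma}\log R+\frac{2\gamma}n .$$

Apply this inside (14) with $\log R=|\log(\lambda_B/\lambda_A)|+2\varepsilon$. Together with (13), we obtain

$$\Big|\log\frac{t_B}{t_A}\Big|\le\frac\gamma{1-\gamma}\Big(\ell+\Big|\log\frac{t_B}{t_A}\Big|+o(1)\Big).$$

Hence $|\log(t_B/t_A)|\le\gamma(\ell+o(1))$, and $|\theta^*-\frac12|\le\gamma(\ell+o(1))/4$.

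*Step 4: the loss.* We may represent the final lottery by letting $A$ win if and only if $S+\delta Z>0$, where $Z$ is an independent standard logistic variable. By Chebyshev's inequality,

$$\big|W-\mathbf 1\{\theta>\theta^*\}\big|\le\min\Big\{1,\frac{O(\delta^2)}{(\theta-\theta^*)^2}\Big\}.$$

Replacing $W$ by $\mathbf 1\{\theta>\theta^*\}$ thus changes the error probability by $O(\delta)$. Since $|2\theta-1|\le2|\theta-\theta^*|+O(\gamma)$, it changes the loss by $O(\delta^2\log(1/\delta)+\gamma\delta)=o(\gamma^2)$.

By Step 3 and (9), the error probability is $O(\gamma)$ and the loss is at most $(1+o(1))H\ell^2\gamma^2/16$. Finally, $\gamma\sim\log(1/p)/\log N$. ∎

### 7.2 An Additional Useful Result

**Lemma 3.** *If $g,c>0$ and $t$ maximizes $tg-cC(t)$ on $[p,1]$, then $t=\tau(tg/c)$. Moreover, $\tau(0+)=p$, $\tau(\infty)=1$, and $0<\beta\le1$. The function $\Gamma=C\circ\tau$ is continuous, and the supremum of its difference quotients is $\beta$.*

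*Proof.* Regard $C$ as a convex function on $[p,1]$. Then $t=\tau(z)$ if and only if $z/t$ is a subgradient of $C$ at $t$, and $t$ maximizes $tg-cC(t)$ if and only if $g/c$ is one. This proves the first claim. The two limits hold because $p$ is the unique minimizer of $C$, and $1$ is the unique maximizer of $\log t$, on $[p,1]$.

The function $\tau$ is non-decreasing, since its objective has increasing differences. By monotonicity of subgradients, so is $z/\tau(z)$. Hence $\tau$ is locally Lipschitz and $\beta\le1$. As $\tau$ is not constant, $\beta>0$. For $z_0<z_1$, the subgradient inequalities give

$$\frac{z_0}{\tau(z_0)}\big(\tau(z_1)-\tau(z_0)\big)\le\Gamma(z_1)-\Gamma(z_0)\le\frac{z_1}{\tau(z_1)}\big(\tau(z_1)-\tau(z_0)\big).$$

So $\Gamma$ is locally Lipschitz, with $\Gamma'(z)=z\tau'(z)/\tau(z)$ almost everywhere. The essential supremum of this expression is $\beta$. ∎
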